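# On Properties of Random MDPs that Make Deeper Planning Better on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that uses a smaller discount factor than the one it is judged by loses value, and in a given MDP a longer planning horizon can increase the loss. Jiang *et al.* [2016] observed that this anomaly disappears when the loss is averaged over random MDPs. We ask when that observation is a theorem. For sparse random MDPs in the limit of many states, we express the slope of the average loss exactly through covariances at ties between actions. With deterministic transitions and log-concave rewards, every increase in the planning horizon improves the whole distribution of the return. With sufficiently many stochastic actions, deeper planning strictly helps beyond a fixed horizon. In that regime the loss per step has exactly the order of the *square* of the gap between the two discount factors, with constants that depend on neither horizon. Averaging alone is not enough: for every branching factor, some reward density makes the average loss non-monotonic.

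## 1 Introduction

*Shallow planning* computes a policy with a discount factor $\gamma$ that is smaller than the factor $\gamma_{\rm eval}$ used to evaluate it. A larger $\gamma$ costs more computation, so one would like to know that it buys a better policy. Jiang *et al.* [2016] bound the loss by $\kappa_\gamma(\gamma_{\rm eval}-\gamma)/(1-\gamma_{\rm eval})$, where $\kappa_\gamma$ is the range of the optimal value function. They also show that the actual loss is a step function of $\gamma$ that can jump upward. Yet their curves averaged over random MDPs are smooth and decreasing. An upper bound cannot explain this, because it does not compare one shallow planner with another.

In this paper we study the averaged curve itself. We derive a formula for its slope (Theorem 1) and identify three properties that determine its sign.

1. With deterministic transitions and a log-concave reward density, the return is stochastically increasing in $\gamma$ (Theorem 2).
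2. If a state has on average fewer than one deterministic action, the average loss is strictly decreasing whenever $\gamma_{\rm eval}-\gamma$ is below a constant. In that range it is $\Theta\big((\gamma_{\rm eval}-\gamma)^2/(1-\gamma_{\rm eval})\big)$ (Theorem 3).
3. If actions have enough successors, the latter conclusions hold for all $\gamma$ (Theorem 4).

The second result covers all pairs of sufficiently long horizons. It implies that horizon $O(\epsilon^{-1/2})$ suffices to lose at most $\epsilon$ per step, whereas the linear bound asks for order $1/\epsilon$ even when $\kappa_\gamma$ is bounded.

Our results concern a typical start state in a large MDP. The experiments that motivate them used ten states and the worst start state, and we make no claim about those particular curves.

## 2 Random MDP Setting & Notation

There are $N$ states and $A\ge2$ actions. Each state-action pair independently draws:

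- a finite number $D\ge1$ of successors, chosen uniformly among the states (with $D$ capped at $N$);
- transition probabilities $p_j=U_j/\sum_{i\le D}U_i$, with the $U_i$ independent and uniform on $[0,1]$;
- an independent reward with density $f$ and distribution function $F$.

We assume that $f$ is bounded, vanishes outside $[0,1]$, and is continuous and positive on $(0,1)$. The scheme `fixed(N,d)` of Jiang *et al.* has $A=2$, $D\equiv d$ and uniform $f$.

Write $\beta=\gamma_{\rm eval}\in(0,1)$ and $\delta=\beta-\gamma$. Let $V^\pi_\alpha$ be the value of policy $\pi$ under discount $\alpha$, let $\pi_\gamma$ be optimal for $\gamma$, and put $V_\gamma=V_\gamma^{\pi_\gamma}$. The **average loss** at a fixed state $s$ is
$$L_N(\gamma)=\mathbb E\big[V_\beta(s)-V_\beta^{\pi_\gamma}(s)\big],\qquad 0\le\gamma\le\beta .$$
The *tree MDP* is generated in the same way, except that every successor is a new state. Let $L(\gamma)$ be the average loss at its root.

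**Proposition 1.** *$L_N(\gamma)\to L(\gamma)$ as $N\to\infty$.*

The proof is in Appendix A.1. From now on we work in the tree.

For a bounded function $Z$ of the tree, $Z(u)$ denotes the same function of the subtree at state $u$. Root action $a$ has reward $r_a$ and successors $aj$. Abbreviate $V=V_\gamma$ and define
$$P_aZ=\sum_jp_{aj}Z(aj),\qquad X_a=\gamma P_aV,\qquad Q_a=r_a+X_a .$$
The $Q_a$ are i.i.d., with a density $q\le\|f\|_\infty$ and distribution function $G$. For each $\gamma$ there are therefore almost surely no ties, and the law $\mu$ of $V=\max_aQ_a$ has density $AqG^{A-1}$.

Let $r_*$ and $TZ$ be $r_a$ and $P_aZ$ at the action chosen by $\pi_\gamma$. If $s_0,s_1,\dots$ is the trajectory of $\pi_\gamma$ from the root, then $T^tZ=\mathbb E[Z(s_t)\mid\text{tree}]$. The value decomposition of Jiang *et al.* can be written as
$$\alpha V_\alpha^{\pi_\gamma}-\gamma V=(\alpha-\gamma)W_\alpha,\qquad W_\alpha=\sum_{k\ge0}\alpha^kT^kV. \tag{1}$$
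To verify it, apply $I-\alpha T$ and use $(I-\alpha T)V^{\pi_\gamma}_\alpha=r_*=(I-\gamma T)V$.

We write $[Z]_m=\|Z-\mathbb EZ\|_m$ for the centered $L^m$ norm. Positive constants $c,C$ may change from line to line. They may depend on $A$, $f$ and the law of $D$, but never on $\gamma$, $\beta$ or $t$. A constant $C_\beta$ may also depend on $\beta$.

## 3 The Slope of the Average Loss

### 3.1 Values along the Trajectory

The planner steers toward good states, so the subtree at $s_t$ is a biased sample. The bias passes through a single number.

**Lemma 1.** *(a) Given $V(s_0),\dots,V(s_t)$ and the rewards collected before time $t$, the subtree at $s_t$ has the law of the tree conditioned on $V=V(s_t)$.*

*(b) $V(s_t)$ is a Markov chain with kernel $K(x,dy)=k(x,y)\mu(dy)/q(x)$, where, with $V_i$ i.i.d. of law $\mu$,*
$$k(x,y)=\mathbb E\sum_jp_j\,f\Big(x-\gamma p_jy-\gamma\sum_{i\ne j}p_iV_i\Big). \tag{2}$$

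*(c) There are nondecreasing functions $h_t:\mathbb R\to[0,A^t]$ such that $\mathbb E\,T^tZ=\mathbb E[h_t(V)Z]$ for every bounded $Z$.*

*Proof.* Let $\mathcal F_t$ be generated by the rewards and transitions at depths less than $t$ and the values of the states at depth $t$. Given $\mathcal F_t$, the subtrees at depth $t$ are independent, each conditioned on its own value. Bellman's equation makes all earlier values and decisions $\mathcal F_t$-measurable. This gives (a) and the Markov property.

Summing over the chosen action and successor shows that $(V(s_0),V(s_1))$ has law $AG(x)^{A-1}k(x,y)\,dx\,\mu(dy)$, which gives (b). The density of $V(s_t)$ with respect to $\mu$ thus satisfies $h_0=1$ and
$$h_{t+1}(y)=A\int h_t(x)G(x)^{A-1}k(x,y)\,dx .$$
The probability density $k(\cdot,y)$ is stochastically nondecreasing in $y$. Induction and (a) give (c). □

### 3.2 Tie Covariance & Slope

As $\gamma$ grows, the policy changes where two actions tie. The planner switches to the action whose value grows faster, and this rate is $P_aW_\gamma$. The effect on the evaluated return is governed by $P_aW_\beta$. The following quantity measures whether the two agree.

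**Definition 1** (Tie covariance)**.**
$$\langle Z,Z'\rangle_t=A(A-1)\int h_t(x)G(x)^{A-2}q(x)^2\,\mathrm{Cov}(P_1Z,P_1Z'\mid Q_1=x)\,dx .$$

This bilinear form is positive semidefinite, so it obeys the Cauchy–Schwarz inequality.

**Theorem 1** (Slope Formula)**.** *$L$ is Lipschitz on $[0,\beta]$, and its right derivative at $\gamma<\beta$ is*
$$L'(\gamma)=-\delta\sum_{t\ge0}\beta^t\langle W_\gamma,W_\beta\rangle_t .$$

We prove this through a slightly more general lemma. Let $\gamma'=\gamma+\eta\in(\gamma,\beta]$. Let $a$ and $a'$ be the root actions of $\pi_\gamma$ and $\pi_{\gamma'}$, and put $\hat Q_b=r_b+\beta P_bV_\beta^{\pi_{\gamma'}}$.

**Lemma 2.** *Let $\psi(x,u)$ be measurable and 1-Lipschitz in $u$, and set*
$$I_t(\eta)=\mathbb E\Big[h_t(V)\big(\psi(V,\hat Q_{a'})-\psi(V,\hat Q_a)\big)\Big].$$
*Then $|I_t(\eta)|\le C_\beta\eta$, and as $\eta\downarrow0$,*
$$\frac{I_t(\eta)}\eta\to A(A-1)\int h_tG^{A-2}q^2\,\mathrm{Cov}\big(P_1W_\gamma,\ \psi(x,x+\delta P_1W_\beta)\,\big|\,Q_1=x\big)\,dx .$$

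*Proof.* Put $B_b^\eta=P_b(\gamma'V_{\gamma'}-\gamma V)/\eta$ and $M_b^\eta=\hat Q_b-Q_b$. Both are bounded by $C_\beta$ and do not depend on the root rewards.

Almost surely there are no ties at $\gamma$, so $\pi_{\gamma'}$ agrees with $\pi_\gamma$ to any fixed depth once $\eta$ is small. By (1), $M_b^\eta\to M_b=\delta P_bW_\beta$. By optimality, $\gamma'V_{\gamma'}-\gamma V$ lies between the values of $\gamma'V^\pi_{\gamma'}-\gamma V_\gamma^\pi$ at $\pi=\pi_\gamma$ and at $\pi=\pi_{\gamma'}$. After division by $\eta$, both tend to $\sum_k(k+1)\gamma^kT^kr_*=W_\gamma$. Hence $B_b^\eta\to B_b=P_bW_\gamma$.

By symmetry we may restrict to $(a,a')=(1,2)$ and multiply by $A(A-1)$. Write $Q_1=x$ and $Q_2=x-\eta w$. The event $(a,a')=(1,2)$ says that $0<w<B_2^\eta-B_1^\eta$ and that each other $Q_b$ is below a threshold $x+O(\eta)$. Integrating over the root rewards gives
$$\begin{aligned}\frac{I_t(\eta)}{A(A-1)\eta}=\mathbb E\int dx\int_0^{(B_2^\eta-B_1^\eta)_+}\!\!dw\ &h_t(x)f(x-X_1)f(x-\eta w-X_2)\prod_{b\ge3}F(x-X_b+O(\eta))\\&\times\big[\psi(x,x-\eta w+M_2^\eta)-\psi(x,x+M_1^\eta)\big].\end{aligned}$$
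The inner integral is at most $C_\beta h_t(x)f(x-X_1)$ in absolute value, and $\mathbb Eh_t(Q_1)\le\mathbb Eh_t(V)=1$. This proves the bound on $I_t$. With $\psi_b=\psi(x,x+M_b)$, dominated convergence gives the limit
$$\int h_tG^{A-2}\,\mathbb E\big[f(x-X_1)f(x-X_2)(B_2-B_1)_+(\psi_2-\psi_1)\big]dx .$$
Weighting by $f(x-X_b)/q(x)$ is the same as conditioning on $Q_b=x$. For i.i.d. pairs $(B_b,\psi_b)$, symmetry gives $\mathbb E[(B_2-B_1)_+(\psi_2-\psi_1)]=\mathrm{Cov}(B_1,\psi_1)$. □

*Proof of Theorem 1.* Let $R_t$ be the $\beta$-value of following $\pi_\gamma$ for $t$ steps and $\pi_{\gamma'}$ afterwards. Then $R_t-R_{t+1}=\beta^tT^t(\hat Q_{a'}-\hat Q_a)$. Telescoping, as in [Kakade and Langford, 2002], gives $L(\gamma)-L(\gamma')=\sum_t\beta^tI_t(\eta)$ with $\psi(x,u)=u$. Apply Lemma 2 and dominated convergence. □

## 4 Deterministic Transitions

With deterministic transitions, a property of the rewards alone fixes the sign of every covariance. Uniform rewards have this property.

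**Theorem 2** (Log-Concave Rewards)**.** *Suppose that $D\equiv1$ and $f$ is log-concave. If $0\le\gamma_1<\gamma_2\le\beta$, then $L(\gamma_2)<L(\gamma_1)$, and*
$$\mathbb P\big(V_\beta^{\pi_{\gamma_2}}>z\big)\ge\mathbb P\big(V_\beta^{\pi_{\gamma_1}}>z\big)\quad\text{for every }z .$$

*Proof.* Here $k(x,y)=f(x-\gamma y)$. For $x<x'$ and $y<y'$, log-concavity gives
$$k(x,y)k(x',y')\ge k(x,y')k(x',y).$$
Integrating over $y\le z<y'$ shows that $K(x,(z,\infty))$ is nondecreasing in $x$.

Given $Q_1=x$, the successive values $Y_j=P_1T^jV$ after action 1 form a Markov chain with kernel $K$, and $Y_0\sim K(x,\cdot)$. Generate this chain by applying the quantile functions of $K$ to independent uniform variables. Every $Y_j$ is then a nondecreasing function of those variables. Bounded nondecreasing functions of independent variables have nonnegative covariance [Harris, 1960]. Since $P_1W_\alpha=\sum_j\alpha^jY_j$, the limit in Lemma 2 is nonnegative whenever $\psi$ is nondecreasing in $u$.

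Let $\phi$ be nondecreasing and 1-Lipschitz. Let $S_t$ be the $\beta$-discounted reward collected by $\pi_\gamma$ before time $t$, so that $R_t=S_t+\beta^t\hat Q_{a'}(s_t)$ and $R_{t+1}=S_t+\beta^t\hat Q_a(s_t)$. Lemma 1(a) gives $\mathbb E[\phi(R_t)-\phi(R_{t+1})]=\beta^tI_t(\eta)$ with
$$\psi(x,u)=\beta^{-t}\,\mathbb E[\phi(S_t+\beta^tu)\mid V(s_t)=x].$$
Summing over $t$ shows that $\mathbb E\phi(V_\beta^{\pi_\gamma})$ is Lipschitz in $\gamma$ with nonnegative right derivative. This proves stochastic dominance.

For strictness, every $\mathrm{Cov}(Y_i,Y_j\mid Q_1=x)$ is nonnegative, so
$$\mathrm{Cov}(P_1W_\gamma,P_1W_\beta\mid Q_1=x)\ge\mathrm{Var}(Y_0\mid Q_1=x).$$
The right side is positive because $K(x,\cdot)$ has no atoms. Theorem 1 gives $L'<0$. □

## 5 Stochastic Transitions

The last proof does not extend to several successors, because conditioning on $Q_1$ makes their values compete. We instead show that the trajectory forgets its start at a rate independent of $\gamma$. This makes $W_\beta$ close to $W_\gamma$ up to an additive constant, so their covariance is close to a variance.

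### 5.1 Horizon-Free Bounds on Slope and Loss

**Theorem 3** (Few Deterministic Actions)**.** *Suppose that $A\,\mathbb P(D=1)<1$. There are $c,C,\delta_0>0$, depending only on $A$, $f$ and the law of $D$, such that for all $0\le\gamma<\beta<1$ with $\delta\le\delta_0$,*
$$\frac{c\,\delta}{1-\beta}\le-L'(\gamma)\le\frac{C\delta}{1-\beta},\qquad\frac{c\,\delta^2}{1-\beta}\le L(\gamma)\le\frac{C\delta^2}{1-\beta}.$$
*The upper bounds hold for every $\delta$.*

The condition holds for `fixed(N,d)` with any $d\ge2$. It also holds for the large-$N$ analogue of `binom(10,0.3)`, in which $A=2$ and $D$ is Poisson(3) conditioned to be positive.

As $m$ grows, $A\,\mathbb E\sum_jp_j^m$ decreases to $A\,\mathbb P(D=1)$. The next proposition therefore applies to every large integer $m$. Its constants may depend on $m$.

**Proposition 2** (Uniform mixing)**.** *Let $m\ge2$ be an integer with $\rho=A\,\mathbb E\sum_jp_j^m<1$. There is $\lambda<1$ such that, for all $\gamma$, $t$ and bounded $Z$:*

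*(a) $T^tZ=Z_t^\flat+Z_t^\sharp$ with $\|Z_t^\flat\|_\infty\le C\|Z\|_m$ and $\|Z_t^\sharp\|_m\le\lambda^t\|Z\|_m$;*

*(b) $[T^tZ]_m\le C\lambda^t[Z]_m$.*

Part (a) implies that, for every set $\mathcal A$ of trees,
$$\|T^tZ\|_m\le C\|Z\|_m,\qquad\mathbb P(\text{the subtree at }s_t\text{ is in }\mathcal A)\le C\,\mathbb P(\mathcal A)^{1/m}. \tag{3}$$
Thus the planner rarely visits rare states, however far ahead it looks.

We also need a tightness estimate, obtained by the argument of Dekking and Host [1991]. We have
$$\mathbb EV\ge\mathbb E\max(X_1,X_2)=\gamma\,\mathbb EV+\tfrac12\mathbb E|X_1-X_2|,$$
and $(1-\gamma)\mathbb EV\le1$. Hence $\mathbb E|Q_1-Q_2|\le3$. With $v=\mathbb EQ_1$, it follows that
$$\mathbb E|Q_1-v|\le3,\qquad\mathbb E|V-v|\le3A. \tag{4}$$

*Proof of Theorem 3.* Fix an admissible $m$ and apply Proposition 2(b) with exponent $2m$. Since $V=\sum_t\gamma^tT^tr_*$, we get $[V]_{2m}\le C$. Since $\beta^k-\gamma^k\le k\delta$, we then get
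$$[W_\gamma]_{2m}\le C,\qquad[W_\beta-W_\gamma]_{2m}\le C\delta .$$
Boundedness of $q$ and monotonicity of $h_t$ give
$$\langle Z,Z\rangle_t\le C\,\mathbb E\big[h_t(Q_1)(P_1Z-\mathbb EZ)^2\big]\le C\,\mathbb E\big[h_t(V)(P_1Z-\mathbb EZ)^2\big]. \tag{5}$$
By Lemma 1(c), (3) and Jensen's inequality, this is at most $C[Z]_{2m}^2$. Consequently
$$\langle W_\gamma,W_\gamma\rangle_t\le C,\qquad|\langle W_\gamma,W_\beta-W_\gamma\rangle_t|\le C\delta .$$
It remains to show $\langle W_\gamma,W_\gamma\rangle_t\ge c$. Theorem 1 then gives the slope bounds, and integration from $L(\beta)=0$ gives the loss bounds.

Let $B=P_1W_\gamma$ have conditional mean $b(x)$ and variance $\sigma(x)^2$ given $Q_1=x$. Comparing Definition 1 with the density of $\mu$ gives
$$\langle W_\gamma,W_\gamma\rangle_t\ge\mathbb E\big[(q\sigma^2)(V(s_t))\big].$$
The density of $\mu$ is at most $Aq$. By (3), it is therefore enough to show that $\mathbb P(q(Q_1)\le\epsilon)$ and $\mathbb P(\sigma(Q_1)\le\epsilon)$ tend to zero with $\epsilon$, uniformly in $\gamma$. By (4), the first is at most $3/R+2R\epsilon$ for every $R>0$.

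For the second, let $u$ be the first successor of action 1. Adding $z$ to all $A$ rewards at $u$ changes no decision at or below $u$, and adds $z$ to both $V(u)$ and $W_\gamma(u)$. The map $(r_1,z)\mapsto(Q_1,B)$ is thus affine with Jacobian $p_{11}$. Take as coordinates $r_1$, the first reward at $u$, and the $A-1$ reward differences at $u$. Their joint density is bounded and the differences lie in $[-1,1]$. So, given $p_{11}$, the pair $(Q_1,B)$ has density at most $C/p_{11}$. Chebyshev's inequality now gives
$$\tfrac34\,\mathbb P(\sigma(Q_1)\le\epsilon)\le\mathbb P(|B-b(Q_1)|\le2\epsilon)\le\frac3R+\mathbb P(p_{11}<1/R)+CR^2\epsilon .$$
Take $R$ large and then $\epsilon$ small. □

**Corollary 1** (Average reward)**.** *Under the condition of Theorem 3, the limits $g(\gamma)=\lim_t\mathbb E\,T^tr_*$ and $g^*=\lim_{\beta\uparrow1}(1-\beta)\mathbb EV_\beta$ exist. For $\gamma\ge1-\delta_0$, the long-run reward $g(\gamma)$ is strictly increasing and $g^*-g(\gamma)=\Theta((1-\gamma)^2)$.*

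*Proof.* By (3), $|\mathbb E\,T^{t+1}r_*-\mathbb E\,T^tr_*|\le C[T^tr_*]_m$, which is summable. So $g(\gamma)$ exists and equals $\lim_{\beta\uparrow1}(1-\beta)\mathbb EV_\beta^{\pi_\gamma}$. For every $\gamma$, all limit points of $(1-\beta)\mathbb EV_\beta$ lie within $C(1-\gamma)^2$ of $g(\gamma)$, so $g^*$ exists. Now multiply the loss bounds and the integrated slope bounds by $1-\beta$, and let $\beta\uparrow1$. □

### 5.2 Uniform Mixing

We use one more lemma, proved in Appendix A.2. It reflects the fact that an unlikely successor has little effect on its parent's value.

**Lemma 3.** *Assume Proposition 2(a). For each $\zeta\in(0,1)$ there is $c_\zeta>0$ with the following property. For every $\gamma$ there are a set $\mathcal G$ with $\mu(\mathcal G)\ge1-\zeta$ and a probability measure $\nu$ such that $K(x,\cdot)\ge c_\zeta\nu$ for all $x\in\mathcal G$.*

*Proof of Proposition 2.* (a) Use $|TZ|^m\le\sum_a(P_a|Z|)^m$ and expand the powers. By independence, a term that involves at least two successors contains only moments of order at most $m-1$. Hence
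$$\|TZ\|_m^m\le\rho\|Z\|_m^m+A\|Z\|_{m-1}^m .$$
Choose $R>1$ with $\lambda^m:=\rho+A/R<1$. Suppose $\|Z\|_m=1$ and let $Z'=Z\mathbf 1\{|Z|>R\}$. Then $\|Z'\|_{m-1}^m\le1/R$, so $\|TZ'\|_m\le\lambda$. Also $\|T(Z-Z')\|_\infty\le R$. Repeat this splitting on $TZ'$, and so on. Since $T$ does not increase the supremum norm, (a) follows with constant $C_0=R/(1-\lambda)$.

(b) We proceed in three steps. All convergence below is uniform in $\gamma$.

*Step 1: bounded functions of the value.* Take $\mathcal G$ from Lemma 3 with $C_0\zeta^{1/m}\le1/4$. Apply (a) to $\mathbf 1\{V\notin\mathcal G\}$ and condition on $V$. By Markov's inequality, $K^n(x,\mathcal G)\ge1/2$ outside a set $\mathcal B_n$ with $\mu(\mathcal B_n)\le(4\lambda^n)^m$. Outside $\mathcal B_n$ we thus have $K^{n+1}(x,\cdot)\ge c\nu$.

Start two copies of the value chain at independent samples of $\mu$, and run them for $n$ blocks of $n+1$ steps. Couple them so that they merge with probability at least $c$ in any block that both begin outside $\mathcal B_n$. By (3), each copy is in $\mathcal B_n$ at any given time with probability at most $C\lambda^n$. They fail to merge with probability at most $(1-c)^n+Cn\lambda^n$. Therefore
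$$\sup_{\|\phi\|_\infty\le1}[K^t\phi(V)]_1\to0 .$$

*Step 2: bounded functions of the tree.* Let $\|Z\|_\infty\le1$ and $\phi(x)=\mathbb E[Z\mid V=x]$. For a state $u$ at depth $n$, the weight $w_u=\mathbb P(s_n=u\mid\text{tree})$ is $\mathcal F_n$-measurable, and
$$T^{n+t}Z=\sum_uw_u\,(T^tZ)(u).$$
Given $\mathcal F_n$, the variables $(T^tZ)(u)$ are independent with means $K^t\phi(V(u))$. The conditional variance of the sum is at most $\sum_uw_u^2\le\max_uw_u\le(\sum_uw_u^m)^{1/m}$. Summing over all action sequences gives $\mathbb E\sum_uw_u^m\le\rho^n$. Since $h_n\le A^n$,
$$\mathbb E\big|T^{n+t}Z-\mathbb EK^t\phi(V)\big|\le\rho^{n/(2m)}+A^n[K^t\phi(V)]_1 .$$
Take $n$ large and then $t$ large. The variables are bounded, so we conclude that
$$\epsilon_t:=\sup_\gamma\sup_{\|Z\|_\infty\le1}[T^tZ]_m\to0 .$$

*Step 3: contraction.* Apply $T^t$ to both parts of the splitting in (a). By (3),
$$[T^{2t}Z]_m\le(C_0\epsilon_t+C\lambda^t)\|Z\|_m .$$
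Fix $t$ so that the factor is at most $1/2$. Since $T$ preserves constants, we may replace $\|Z\|_m$ by $[Z]_m$. Iterate, use (3) for the remaining steps, and enlarge $\lambda<1$ if necessary. □

### 5.3 Many Successors

When the branching factor is large, the restriction $\delta\le\delta_0$ disappears.

**Theorem 4.** *For every $A$ and $f$ there is $d_0$ such that, if $D\equiv d\ge d_0$, then for every $\beta$ the loss $L$ is strictly decreasing on $[0,\beta]$ and*
$$L(\gamma)=\Theta\Big(\frac{\delta^2}{d(1-\beta)}\Big),$$
*with constants depending only on $A$ and $f$.*

The proof is in Appendix A.3.

**Necessity of the conditions** Averaging does not by itself make the loss monotonic.

**Claim 1.** *For $A=2$ and any bounded $D$, there are a density $f$ as in Section 2 and discounts $\gamma_1<\gamma_2<\beta$ with $L(\gamma_1)<L(\gamma_2)$.*

Hence log-concavity cannot be dropped from Theorem 2, the restriction on $\delta$ cannot be dropped from Theorem 3, and $d_0$ in Theorem 4 must depend on $f$. The construction, in Appendix A.4, makes a positive fraction of states switch to a worse action at nearly the same discount factor.

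## 6 Related Work

The closest work is that of Jiang *et al.* [2016]. We take from it the random MDPs, identity (1) and the observation to be explained. Its bounds refine that of Petrik and Scherrer [2009], and Lefebvre and Durand [2025] develop them further. The reduction from average reward to discounting of Wang *et al.* [2022] uses a horizon proportional to $1/\epsilon$. These results hold for individual MDPs, but they are upper bounds and do not order shallow planners.

Bosse *et al.* [2026] observe that throughput increases with the discount factor in a production model, and ask which structural conditions guarantee this. Theorem 2 and Corollary 1 give such conditions for averages over random MDPs. Harm from deeper search is also known as lookahead pathology [Nau, 1982; Bulitko *et al.*, 2003].

The idea that rare near-ties turn a small value error into a higher-order loss underlies the action-gap analysis of Farahmand [2011]. A quadratic law for near-optimal solutions of a one-dimensional random dynamic program appears in [Aldous *et al.*, 2009]. A direct action-gap argument here would pay for the sensitivity of the values to $\gamma$, whose worst-case bound grows with the horizon. Theorem 3 removes that dependence, supplies a matching lower bound, and determines the sign of the slope.

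For $D\equiv1$ the optimal value is the maximum of a discounted branching random walk [Athreya, 1985; Aldous and Bandyopadhyay, 2005; Aïdékon *et al.*, 2024]. Those works study the optimum, whereas we evaluate the optimizer under another discount. The passage from log-concavity to monotone kernels and positive correlations is classical [Karlin and Rubin, 1956; Daley, 1968]. Proposition 2 combines a two-norm inequality in the style of Doeblin and Fortet [1937] with Doeblin's coupling method.

## 7 Conclusions

In large random MDPs, whether deeper planning helps on average is decided by a covariance at ties. Log-concave rewards make this covariance positive under deterministic transitions. Stochastic transitions make it positive, after integration, at all long horizons, and they make the loss per step quadratic in the discount gap.

One natural case is not settled. For log-concave rewards and a small branching factor $d\ge2$, including `fixed(N,3)`, we prove monotonicity only for $\delta\le\delta_0$. We conjecture that it holds for all $\gamma$. By Claim 1, a proof must use the shape of the reward density. Monotonicity at a fixed finite $N$ also remains open.

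## A Proofs

### A.1 Proof of Proposition 1

Reveal the states reachable from $s$ within $n$ steps. Their number is bounded in probability, so the probability that any state is drawn twice tends to zero with $N$. With probability tending to one, this neighborhood can therefore be coupled to equal the first $n$ levels of the tree.

On that event, the optimal action values of the two MDPs at depth at most $k$ differ by at most $\beta^{n-k}/(1-\beta)$, under either discount. The tree has finitely many states at those depths and almost surely no ties. So the optimal policies agree to depth $k$ with probability tending to one, as $N\to\infty$ and then $n\to\infty$. Later rewards contribute at most $\beta^k/(1-\beta)$. Let $k\to\infty$. □

### A.2 Proof of Lemma 3

By (4), choose $R\ge1$ so that $J=[v-R,v+R]$ has $\mu(J)\ge1-\zeta/3$.

The variable $(1-\gamma)V=(1-\gamma)\sum_t\gamma^tT^tr_*$ is a weighted average of rewards. If it lies outside $[3\epsilon,1-3\epsilon]$, then at least half of the weight is on rewards outside $[6\epsilon,1-6\epsilon]$. By (3) and boundedness of $f$, the expected weight of such rewards is at most $C\epsilon^{1/m}$. Fix $\epsilon\in(0,1/12)$, independent of $\gamma$, so that
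$$\mathbb P\big((1-\gamma)V\notin[3\epsilon,1-3\epsilon]\big)\le\zeta/3 .$$
Cut $J$ into $n=\lceil2R/\epsilon\rceil$ equal intervals and discard those of $\mu$-mass below $\zeta/(3n)$. Let $\mathcal G$ consist of the remaining $x$ with $q(x)>0$ and $(1-\gamma)x\in[3\epsilon,1-3\epsilon]$. Then $\mu(\mathcal G)\ge1-\zeta$.

Fix $d\ge2$ with $\mathbb P(D=d)>0$, and let $x\in\mathcal G$ and $y\in J$. In (2), keep only the term $j=1$ and the event
$$D=d,\qquad\frac\epsilon{4R}\le p_1\le\frac\epsilon{2R},\qquad|V_i-x|\le\epsilon\quad(2\le i\le d).$$
Its probability is bounded below independently of $x$ and $\gamma$. On it, the argument of $f$ is
$$(1-\gamma)x+\gamma p_1(x-y)+\gamma\sum_{i\ge2}p_i(x-V_i)\in[\epsilon,1-\epsilon],$$
where $f$ is bounded below. Thus $k(x,y)$ is bounded below. Since $q\le\|f\|_\infty$, the lemma holds with $\nu=\mu(\cdot\mid J)$. □

### A.3 Proof of Theorem 4

Put $\epsilon=d^{-1/2}$. Constants in this proof depend only on $A$ and $f$. We have $1/d\le\sum_jp_j^2\le\min(1,1/\sum_jU_j)$, so Hoeffding's inequality gives $\mathbb E(\sum_jp_j^2)^2\le C\epsilon^4$. Expanding second and fourth moments, and summing over actions for $T$, yields
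$$\|P_aZ-\mathbb EZ\|_m+\|TZ-\mathbb EZ\|_m\le C\epsilon[Z]_m\qquad(m=2,4).$$
For large $d$, summing geometric series gives, for every $\alpha\in[0,1)$,
$$[V]_4\le C,\qquad[W_\alpha-V]_4\le C\epsilon,\qquad|\mathbb E\,T^tZ-\mathbb EZ|\le C\epsilon[Z]_2 .$$
The last inequality says that $\|h_t(V)-1\|_2\le C\epsilon$. By (5) and Cauchy–Schwarz, $\langle Z,Z\rangle_t\le C\epsilon^2[Z]_4^2$. Hence
$$\langle V,V\rangle_t\le C\epsilon^2,\qquad\langle W_\gamma,W_\beta\rangle_t=\langle V,V\rangle_t+O(\epsilon^3).$$

For a lower bound, let $x_0=\gamma\,\mathbb EV$, and let $\Omega$ be the event that $|X_a-x_0|\le1/8$ for all $a$. Then $\mathbb P(\Omega^c)\le C\epsilon^2$ and
$$\mathbb P(V\le x_0+\tfrac12)\ge\mathbb P(\Omega)F(3/8)^A\ge c .$$
Let $x\in[x_0+\frac12,x_0+\frac34]$. It follows that $G(x)\ge c$. For large $d$ it also follows that $h_t(x)\ge1/2$, because $h_t$ is nondecreasing and $\|h_t(V)-1\|_2\le C\epsilon$. On $\Omega$ we have $f(x-X_a)\ge c$. Therefore
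$$\begin{aligned}q(x)^2\,\mathrm{Var}(P_1V\mid Q_1=x)&=\tfrac12\mathbb E\big[f(x-X_1)f(x-X_2)(P_1V-P_2V)^2\big]\\&\ge c\,\mathbb E\big[(P_1V-P_2V)^2\mathbf 1_\Omega\big]\ \ge\ c\,\big(2\epsilon^2\,\mathrm{Var}V-C\epsilon^3\big).\end{aligned}$$
The density of $V$ is at most $A\|f\|_\infty$, so $\mathrm{Var}V\ge c$. Thus $\langle W_\gamma,W_\beta\rangle_t=\Theta(1/d)$ for large $d$, and Theorem 1 completes the proof. □

### A.4 Proof of Claim 1

Let $D\le d$ and $p=1/(8d)$. We first use discrete rewards. The *cost* $1-r$ equals $0$, $\omega$ or $1$ with probabilities $1-p$, $p/2$ and $p/2$. Here $\omega=\gamma_0(1-\gamma_0)$, and $\gamma_0\in(0.4,0.5)$ is chosen below.

*Only finitely many cost sequences matter.* Call a state *bad* if no policy started there avoids all cost. Call an action bad if it has positive cost or a bad successor. The probability $x_n$ that cost cannot be avoided for $n$ steps satisfies $x_0=0$ and $x_{n+1}\le(p+dx_n)^2$. Hence $x_n\le4p^2$ for all $n$, and an action is bad with probability at most $2p$.

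Along a path of $n$ bad states, the $n$ unused actions are all bad, and these events are independent. The expected number of such paths from the root is at most $(2d\cdot2p)^n=2^{-n}$. So the cluster of bad states at the root is almost surely finite. For $\gamma>0$, an optimal policy pays nothing after leaving this cluster. Its cost under a discount $z$ is therefore one of finitely many polynomials
$$\omega u_i(z)+w_i(z),$$
where $u_i$ and $w_i$ have coefficients in $[0,1]$ and the list of pairs $(u_i,w_i)$ does not depend on $\omega$.

*The loss jumps upward at $\gamma_0$.* Polynomials $i$ and $j$ agree at $\gamma_0$ exactly when $\gamma_0$ is a root of $z(1-z)(u_i-u_j)+(w_i-w_j)$. By Fubini's theorem, for almost every $\gamma_0$, this almost surely happens only when the latter polynomial vanishes identically. Choose such a $\gamma_0$, and choose $\beta\in(1-\gamma_0,0.6)$.

The optimal cost polynomials just right and just left of $\gamma_0$ agree at $\gamma_0$. Their difference, right minus left, is therefore
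$$u(z)(z-\gamma_0)(z-1+\gamma_0), \tag{6}$$
where $u$ has coefficients in $[-1,1]$. Optimality just right of $\gamma_0$ forces $u(\gamma_0)\ge0$.

With a probability $c>0$ independent of $\gamma_0$, the following all hold:

- every path starting with action 1 has first costs $\omega,0,1$;
- every path starting with action 2 has first costs $0,1,0$;
- no state at depth 3 is bad.

The two cost polynomials are then $\omega+z^2$ and $z$, so $u\equiv1$. Since $|u'|\le7$ on $[0,0.6]$ in all cases,
$$\mathbb Eu(\beta)\ge c-7(\beta-\gamma_0)>0$$
once $\gamma_0$ and $\beta$ are close enough to $1/2$. By (6), the expected $\beta$-cost of $\pi_\gamma$ jumps upward at $\gamma_0$. We can thus choose $\gamma_1<\gamma_0<\gamma_2<\beta$ with $L(\gamma_1)<L(\gamma_2)$. By Fubini's theorem again, we may assume that the optimal cost polynomial is almost surely unique at both points.

*Smoothing.* Replace each reward $r$ by $(1-\epsilon)r+\epsilon\xi$ with probability $1-\epsilon$, and by $\xi$ otherwise, where the $\xi$ are independent Beta(2,2) variables. The new density satisfies the assumptions of Section 2. Under the natural coupling, every reward converges almost surely as $\epsilon\to0$.

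The space of policies is compact in the product topology, and discounted values are jointly continuous in the policy and the rewards. Every limit point of the perturbed $\gamma_i$-optimal policies is therefore optimal for the discrete rewards, and so has the unique optimal cost polynomial. By bounded convergence, $L(\gamma_1)<L(\gamma_2)$ persists for small $\epsilon$. □
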